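# Ranking on Graphs from Order Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

In transductive ranking on a graph, a learner sees the real-valued labels of some vertices and must order all of them, paying for each mis-ranked pair the difference between its labels. We ask how much is lost if the learner is told only the order of the training labels. When smoothness is measured by the unnormalized Laplacian, we show that the minimax error grows by at most a factor of 22, for every weighted graph and every training set. A parameter-free algorithm that solves two linear systems comes within a factor of 44. We then determine, up to an absolute constant, the worst-case loss for every regularizer that is a function of this Laplacian. The loss is bounded exactly when the function is equivalent to a concave one; for the $p$th power of the Laplacian, this means $p\le 1$. Finally, we compare the two kinds of supervision on every graph when the training set is drawn at random after the labels are fixed.

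## 1 Introduction

Ranking problems with real-valued labels are commonly studied under a loss that weights each mistake by the gap between the labels involved (Cortes et al, 2007; Agarwal, 2008). In the graph-based framework of Agarwal (2008), these gaps also drive the algorithm. They serve as margins in a hinge loss, which is minimized together with a regularizer built from the graph Laplacian, one of its powers, or a diffusion kernel.

In this paper, we ask whether the learner needs to see the gaps. Suppose it receives only the order of the training labels, but is still charged according to their values. It then cannot tell which mistakes are expensive, and a single ranking must serve for all labelings with the observed order. We show that the cost of this restriction depends on the regularizer, and we identify the dependence up to an absolute constant.

Several lines of work are related. Saha et al (2019) bound the number of random preferences that suffice to rank a graph under unweighted losses. Shah et al (2016) compare ordinal and cardinal measurements in parametric noise models, and Xu et al (2020) combine the two in regression. Learning from choices while being charged in hidden utilities is also the subject of inverse linear optimization (Bärmann et al, 2017), where tight bounds in terms of the dimension and the number of examples are now known (Fatemi et al, 2026; Sakaue, 2026). For real-valued observations on a given graph, Foucart et al (2023) give optimal worst-case recovery methods. To our knowledge, no earlier result compares the best ordinal ranker with the best cardinal ranker separately on each graph and training set.

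Section 2 defines the two minimax errors. Section 3 gives our algorithm and its guarantee, and Section 4 classifies the spectral regularizers. Random training sets are treated in Section 5, and Section 6 discusses what remains open. The longer proofs appear in the appendices.

## 2 Preliminaries

Let $G$ be a connected, undirected graph on $V=\{1,\dots,n\}$, with weight matrix $\mathbf W=(w_{ij})$, degree matrix $\mathbf D$ and unnormalized Laplacian $\mathbf L=\mathbf D-\mathbf W$. A training set is a nonempty proper subset $S\subset V$. For $g\in\mathbb R^n$ and a positive semi-definite matrix $\mathbf Q$, write

$$\langle g\rangle=\frac1n\sum_i g_i,\qquad \Delta(g)=\frac1{n^2}\sum_{i,j}|g_i-g_j|,\qquad \|g\|_{\mathbf Q}^2=\frac1n\,g^T\mathbf Qg .$$

We omit the subscript when $\mathbf Q=\mathbf L$, so that $\|g\|^2=\frac1{2n}\sum_{i,j}w_{ij}(g_i-g_j)^2$.

Let $\chi(x)$ be $1$, $\frac12$ or $0$ according as $x$ is positive, zero or negative. Given labels $y\in\mathbb R^n$, the loss of a ranking function $f\in\mathbb R^n$ on a pair, and its ranking error, are

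$$\ell(f,y,i,j)=|y_i-y_j|\,\chi\big((y_i-y_j)(f_j-f_i)\big),\qquad R(f;y)=\frac1{n^2}\sum_{i,j}\ell(f,y,i,j).$$

Thus $R$ is $\frac{n-1}{n}$ times the error $R_V$ of Agarwal (2008). Two properties of the loss are immediate. First,

$$\ell(f,y,i,j)\le|(y_i-f_i)-(y_j-f_j)|. \tag{1}$$

Second, if $y$ and $y'$ order $i$ and $j$ in opposite ways, then

$$\ell(f,y,i,j)+\ell(f,y',i,j)\ge\min\{|y_i-y_j|,\,|y'_i-y'_j|\}. \tag{2}$$

**Definition 1 (Minimax errors)** *A* value algorithm *observes $(y_s)_{s\in S}$. An* order algorithm *observes only $\operatorname{sgn}(y_s-y_{s'})$ for $s,s'\in S$. Both know $\mathbf Q$ and $S$, and both may be randomized. We write $\mathrm{Val}(\mathbf Q,S)$ and $\mathrm{Ord}(\mathbf Q,S)$ for the infimum of*

$$\sup_{\|y\|_{\mathbf Q}\le1}\mathbb E\,R(f;y)$$

*over value algorithms and order algorithms respectively, where $f$ is the output.*

Clearly $\mathrm{Val}\le\mathrm{Ord}$. Both errors scale linearly with the radius of the ball, so their ratio does not depend on it. The first can be estimated by a standard argument from optimal recovery (Micchelli and Rivlin, 1977). Define

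$$\Gamma(\mathbf Q,S)=\sup\{\Delta(u):\ u|_S=0,\ \|u\|_{\mathbf Q}\le1\}.$$

**Lemma 1** *If the principal submatrix of $\mathbf Q$ on $V\setminus S$ is positive definite, then*

$$\tfrac12\Gamma(\mathbf Q,S)\le\mathrm{Val}(\mathbf Q,S)\le\Gamma(\mathbf Q,S).$$

**Proof** If $u|_S=0$, then $u$ and $-u$ give the same input, and $R(f;u)+R(f;-u)=\Delta(u)$ for every $f$. This proves the lower bound. For the upper bound, let $f$ minimize $\|f\|_{\mathbf Q}$ subject to $f|_S=y|_S$. Then $y-f$ vanishes on $S$, and $\|y-f\|_{\mathbf Q}\le\|y\|_{\mathbf Q}$ by orthogonality. By (1), $R(f;y)\le\Delta(y-f)$. □

## 3 Basic Algorithm

Represent the observed order by any score vector $\sigma\in\mathbb R^S$. Consider the random walk with transition matrix $\mathbf D^{-1}\mathbf W$. Let $\omega_i(s)$ be the probability that, started at $i$, it first meets $S$ at $s$, where time zero counts. The algorithm computes

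$$p_s=\frac1n\sum_{i\in V}\omega_i(s),\qquad r_s=\sum_{s'\in S}p_{s'}\,\chi(\sigma_s-\sigma_{s'}),\qquad f_i=\sum_{s\in S}\omega_i(s)\,r_s . \tag{3}$$

Here $p_s$ is the share of the graph represented by $s$, and $r_s$ is the rank of $s$ when training vertices are counted with these shares. The output $f$ is the harmonic extension of $r$, in the sense of Zhu et al (2003).

Two linear systems suffice to compute it. With $U=V\setminus S$,

$$np=\mathbf 1+\mathbf W_{SU}\mathbf L_{UU}^{-1}\mathbf 1,\qquad f_S=r,\qquad f_U=\mathbf L_{UU}^{-1}\mathbf W_{US}\,r.$$

We also consider a randomized version, which draws $Z_i\sim\omega_i$ independently for each $i$ and outputs $\tilde f_i=\sigma_{Z_i}$. The observed order need not be correct, and we measure its quality by the weighted training error

$$R_S(\sigma;y)=\sum_{s,s'\in S}p_sp_{s'}\,\ell(\sigma,y,s,s').$$

**Theorem 1** *For every connected weighted graph, every training set $S$, and all $y\in\mathbb R^n$ and $\sigma\in\mathbb R^S$,*

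$$\tfrac12R(f;y)\ \le\ \mathbb E\,R(\tilde f;y)\ \le\ R_S(\sigma;y)+11\,\Gamma(\mathbf L,S)\,\|y\|.$$

The proof is in Appendix A. It yields the following comparison.

**Corollary 1** *For every connected weighted graph and every training set $S$,*

$$\mathrm{Val}(\mathbf L,S)\le\mathrm{Ord}(\mathbf L,S)\le22\,\mathrm{Val}(\mathbf L,S).$$

*Given the correct order, algorithm (3) satisfies $R(f;y)\le44\,\mathrm{Val}(\mathbf L,S)\,\|y\|$ for all $y$.*

**Proof** A correct order has $R_S(\sigma;y)=0$. Apply Theorem 1 and Lemma 1. □

**Remark** The labels themselves need not be smooth. Let $g$ be any function that orders $S$ as $y$ does. For $y_i>y_j$, we have

$$y_i-y_j\le(g_i-g_j)_++\big(y_i-y_j-(g_i-g_j)\big)_+,$$

and the last term is the hinge ranking loss of Agarwal (2008). Write $R^{\rm h}(g;y)$ for its average over all pairs. Given the correct order, Theorem 1 applied to $g$ shows that

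$$R(f;y)\le R^{\rm h}(g;y)+22\,\Gamma(\mathbf L,S)\,\|g\|$$

for all such $g$ at once, although the algorithm never sees the margins.

## 4 Extensions of Basic Algorithm

We now ask which other regularizers share the property in Corollary 1.

### 4.1 Other Graph Kernels

Following Smola and Kondor (2003), consider regularizers $\mathbf Q=\phi(\mathbf L)$. We allow any function $\phi$ with $\phi(x)>0$ for $x>0$. We set $\phi(0)=0$, since this value concerns only constant functions, which ranking losses ignore. Define

$$\kappa(\phi)=\sup_{a,b>0}\ \frac{\phi(b)}{\phi(a)\max\{1,b/a\}}\ \in[1,\infty].$$

This equals 1 exactly when $\phi(x)$ is nondecreasing and $\phi(x)/x$ is nonincreasing.

**Theorem 2** *For every such $\phi$, with the supremum taken over connected weighted graphs and training sets,*

$$\frac1{80}\sqrt{\kappa(\phi)}\ \le\ \sup_{G,S}\frac{\mathrm{Ord}(\phi(\mathbf L),S)}{\mathrm{Val}(\phi(\mathbf L),S)}\ \le\ 44\sqrt{\kappa(\phi)}.$$

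*In particular, the supremum is finite if and only if $\phi$ is within a constant factor of a concave function on $(0,\infty)$.*

The proof is in Appendix B. For the usual kernels it gives the following.

| Kernel | $\phi(x)$ for $x>0$ | Worst ratio Ord/Val |
|---|---|---|
| Laplacian power, $0<p\le1$ | $x^p$ | at most 44 |
| Regularized Laplacian, $\beta>0$ | $1+\beta x$ | at most 44 |
| Laplacian power, $p>1$ | $x^p$ | unbounded |
| Diffusion, $\beta>0$ | $e^{\beta x}$ | unbounded |

The lower bound shows what the values are useful for. A superlinear regularizer can force one label to be nearly the average of several others. A value algorithm can solve this relation for a missing label, whereas an order algorithm cannot.

### 4.2 Normalized Laplacians and Directed Graphs

Agarwal (2008) works mainly with the normalized Laplacian $\mathbf N=\mathbf D^{-1/2}\mathbf L\mathbf D^{-1/2}$. On regular graphs this is a multiple of $\mathbf L$, so Corollary 1 applies.

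On irregular graphs the ratio for $\mathbf N$ is unbounded. Join the unit-weight paths $(1,2,3)$ and $(4,5,6)$ by an edge $\{3,4\}$ of weight $\eta$, and let $S=\{1,6\}$. Put $y_i=\sqrt{D_{ii}}$ on the first path and $y_i=c\sqrt{D_{ii}}$ on the second, so that $y^T\mathbf Ny=\eta(c-1)^2$. The choices $c=1.1$ and $c=2$ order $S$ alike, but order vertices 2 and 6 oppositely. By (2) and rescaling, $\mathrm{Ord}(\mathbf N,S)\to\infty$ as $\eta\to0$. The submatrix of $\mathbf N$ on $V\setminus S$ has a positive definite limit, so $\mathrm{Val}(\mathbf N,S)$ stays bounded by Lemma 1.

For a directed graph with an irreducible walk $(T_{ij})$ and stationary distribution $\pi$, the unnormalized smoothness measure is $\frac12\sum_{i,j}\pi_iT_{ij}(y_i-y_j)^2$. This is the Laplacian form of the symmetric weights $(\pi_iT_{ij}+\pi_jT_{ji})/2$, so Theorem 1 applies to it directly.

## 5 Generalization Bounds

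Corollary 1 holds for each realization of a random training set, with labels that may depend on that set. If the labels are fixed before the draw, both minimax errors can be smaller, and a separate comparison is needed.

### 5.1 Uniform Sampling With Replacement

Let $S$ consist of $m$ independent uniform vertices. Define $\mathrm{Val}_m(\mathbf L)$ and $\mathrm{Ord}_m(\mathbf L)$ as in Definition 1, with the expectation over $S$ taken inside the supremum over $y$.

**Theorem 3** *There is an absolute constant $C$ such that, for every connected weighted graph and every $m\ge1$,*

$$\mathrm{Ord}_{2m+1}(\mathbf L)\le C\sqrt{\log(m+1)}\ \mathrm{Val}_m(\mathbf L).$$

The factor depends neither on the number of vertices nor on the weights. The proof, in Appendix C, converts a prior that is hard for order algorithms into one that is hard for value algorithms.

### 5.2 Uniform Sampling Without Replacement

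Theorem 1 also gives a bound in terms of the diagonal of the kernel $\mathbf L^+$, the kind of quantity that appears in the stability bounds of Agarwal (2008).

**Corollary 2** *Let $S$ be a uniformly random subset of size $m$, where $1\le m<n$. Given the correct order, algorithm (3) satisfies*

$$\mathbb E_S\sup_{\|y\|\le1}R(f;y)\le44\sqrt{\frac{n-m}{m(n-1)}\operatorname{tr}\mathbf L^+}.$$

**Proof** Let $h=h^S$ and $H=H_S$ be as in Appendix A. By (5) below and $\Delta(u)\le2\langle|u|\rangle$, we have $\Gamma(\mathbf L,S)\le2\sqrt H$. Put $x=\mathbf 1/n-\mathbf 1_S/m$. Then $H=x^Th\le\sqrt{x^T\mathbf L^+x}\,\sqrt{nH}$, so $H\le n\,x^T\mathbf L^+x$. Finally,

$$\mathbb E\,xx^T=\frac{n-m}{mn(n-1)}\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^T}n\Big).$$

Apply Theorem 1 and Jensen's inequality. □

Theorem 1 can be much stronger than this. On a unit-weight path with $m\le n/2$ equally spaced training vertices, it gives error $O(n/m)$, while the expression in Corollary 2 has order $n/\sqrt m$.

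## 6 Discussion

Under Laplacian smoothness, the order of the training labels is worth as much as their values, up to an absolute constant, on every graph and training set. Among functions of the Laplacian, this property characterizes those equivalent to concave functions.

The comparison for labels fixed before sampling is less complete. We do not know whether the factor $\sqrt{\log(m+1)}$ in Theorem 3 can be removed, and its proof does not supply an efficient algorithm. We have also not tried to optimize the constant in Corollary 1.

## A Proof of Theorem 1

Call $P$ a preference matrix if $P_{ij}\ge0$ and $P_{ij}+P_{ji}=1$ for all $i,j$. Put

$$R(P;y)=\frac2{n^2}\sum_{i,j}(y_i-y_j)_+P_{ji}.$$

The first lemma is a fractional form of a theorem of Balcan et al (2008). We include a proof.

**Lemma 2** *If $P$ is a preference matrix and $f_i=\frac1n\sum_jP_{ij}$, then $R(f;y)\le2R(P;y)$ for all $y$.*

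**Proof** Let $b_i=\sum_{j\ne i}P_{ij}$, and number the vertices so that $b_1\le\dots\le b_n$. For $A\subseteq V$,

$$\sum_{j\in A,\ i\notin A}P_{ji}=\sum_{j\in A}b_j-\binom{|A|}2=:\Lambda_A(b).$$

Hence $R(P;y)=\frac2{n^2}\int\Lambda_{\{y\le t\}}(b)\,dt$ is an affine function of $b$.

Let $\delta_k=\Lambda_{\{1,\dots,k\}}(b)$, with $\delta_0=0$. The vector $b$ lies in the polytope defined by

$$\delta_n=0,\qquad \delta_k\ge0\ \text{ and }\ b_k\le b_{k+1}\quad(1\le k<n).$$

Since $b_{k+1}-b_k=1+\delta_{k+1}-2\delta_k+\delta_{k-1}$, the two inequalities with index $k$ cannot both be tight. An extreme point has at least $n-1$ tight inequalities, so it has exactly one for each $k$.

At an extreme point, the indices with $\delta_k=0$ therefore cut $V$ into consecutive blocks on which $b$ is constant. Such a $b$ arises from the preference matrix $P'$ that equals $\frac12$ within blocks and always prefers a later block to an earlier one.

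Let $P^0$ be the preference matrix of the strict order $1<\dots<n$. Then $P'\ge P^0/2$ entrywise, so $R(P';y)\ge R(P^0;y)/2$. Since the error is affine in $b$, the same holds for $P$. Averaging over all ways of breaking ties in the numbering gives the lemma. □

For nonempty $B\subseteq V$, put $U=V\setminus B$. Let $h^B$ equal $\mathbf L_{UU}^{-1}\mathbf 1$ on $U$ and $0$ on $B$. The off-diagonal entries of $-\mathbf L_{UU}$ are nonnegative, so $e^{-t\mathbf L_{UU}}$ is entrywise nonnegative for $t\ge0$. Hence $h^B\ge0$. Define

$$H_B=\langle h^B\rangle=\|h^B\|^2. \tag{4}$$

Up to normalization, this is the Σ-optimality criterion of Ma et al (2013). If $u$ vanishes on $B$, then Cauchy–Schwarz gives

$$\langle|u|\rangle=\tfrac1n|u|^T\mathbf Lh^B\le\sqrt{H_B}\,\|u\|, \tag{5}$$

because taking absolute values does not increase $\|\cdot\|$.

From now on, $X$ is a uniform vertex, and $Z_B$ is the first vertex of $B$ visited by the walk started at $X$.

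**Lemma 3** *For every $g\in\mathbb R^n$, we have $\mathbb E(g_X-g_{Z_B})_+\le\sqrt{2H_B}\,\|g\|$.*

**Proof** We may assume $B\ne V$. For $k=1,2,3$, define

$$M^{(k)}=\mathbf W_{BU}\mathbf L_{UU}^{-k}\mathbf W_{UB}=\int_0^\infty\frac{t^{k-1}}{(k-1)!}\,\mathbf W_{BU}e^{-t\mathbf L_{UU}}\mathbf W_{UB}\,dt.$$

The integrand is entrywise nonnegative, so Cauchy–Schwarz gives

$$\big(M^{(2)}_{ss'}\big)^2\le2M^{(1)}_{ss'}M^{(3)}_{ss'}.$$

Since $\mathbf W_{UB}\mathbf 1=\mathbf L_{UU}\mathbf 1$, the entries of $M^{(3)}$ sum to $nH_B$.

Let $\bar g_i=\mathbb E[g_{Z_B}\mid X=i]$ be the harmonic extension of $g|_B$. Its energy is given by the Schur complement $\mathbf L_{BB}-M^{(1)}$, which has zero row sums. Thus

$$n\|\bar g\|^2=\frac12\sum_{s,s'\in B}\big(w_{ss'}+M^{(1)}_{ss'}\big)(g_s-g_{s'})^2.$$

Let $Z_B'$ be an independent copy of $Z_B$ given $X$. The hitting distributions from $U$ are the rows of $\mathbf L_{UU}^{-1}\mathbf W_{UB}$. Hence $(Z_B,Z_B')=(s,s')$ with probability $M^{(2)}_{ss'}/n$ whenever $s\ne s'$. By Jensen's inequality and Cauchy–Schwarz,

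$$\begin{aligned}\mathbb E(\bar g_X-g_{Z_B})_+&\le\mathbb E(g_{Z'_B}-g_{Z_B})_+=\frac1{2n}\sum_{s,s'}M^{(2)}_{ss'}|g_s-g_{s'}|\\&\le\frac1{2n}\sqrt{2nH_B}\sqrt{2n\|\bar g\|^2}=\sqrt{H_B}\,\|\bar g\|.\end{aligned}$$

By (5), $\langle|g-\bar g|\rangle\le\sqrt{H_B}\,\|g-\bar g\|$. Add these two bounds and use $\|\bar g\|^2+\|g-\bar g\|^2=\|g\|^2$. □

Lemma 3 with $B=S$ gives a ranking error of order $\sqrt{H_S}\,\|y\|$, but this is not enough. On the unit-weight complete graph with $|S|=m$, we have $H_S=(n-m)/(nm)$, whereas $\Gamma\le\sqrt{2/n}$. To close the gap, we split the labels at their median and treat movements towards it and away from it separately.

**Proof [of Theorem 1]** Write $\Gamma=\Gamma(\mathbf L,S)$, and let

$$P_{ij}=\sum_{s,s'}\omega_i(s)\,\omega_j(s')\,\chi(\sigma_s-\sigma_{s'}).$$

Then $\mathbb E\,R(\tilde f;y)=R(P;y)$ and $f_i=\frac1n\sum_jP_{ij}$. The first inequality of the theorem is therefore Lemma 2.

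Put $Z=Z_S$, which has distribution $p$, and let $(X',Z')$ be an independent copy of $(X,Z)$. Then

$$R(P;y)=2\int\mathbb E\big[\mathbf 1\{y_X>t\ge y_{X'}\}\,\chi(\sigma_{Z'}-\sigma_Z)\big]\,dt.$$

For each $t$, at least one of the events $y_Z>t\ge y_{Z'}$, $\ y_Z\le t$ and $y_{Z'}>t$ occurs. Consequently

$$R(P;y)\le R_S(\sigma;y)+2\int e(t)\,dt, \tag{6}$$

where

$$e(t)=\mathbb P(y_X>t\ge y_Z)\,\mathbb P(y_X\le t)+\mathbb P(y_X>t)\,\mathbb P(y_Z>t\ge y_X).$$

Subtract a constant so that $0$ is a median of $y$. Let $g=y_+$, and define

$$\Psi(a)=\int_0^a\mathbb P(g_X>t)\,dt=\langle\min(g,a)\rangle\qquad(a\ge0).$$

This function is nondecreasing and concave, with $\Psi(0)=0$, and so it is subadditive. By Jensen's inequality,

$$\begin{aligned}\int_0^\infty e(t)\,dt&\le\mathbb E(g_X-g_Z)_++\mathbb E\big(\Psi(g_Z)-\Psi(g_X)\big)_+\\&\le\mathbb E(g_X-g_Z)_++\Psi\big(\mathbb E(g_Z-g_X)_+\big).\end{aligned} \tag{7}$$

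Let $B=S\cup\{g=0\}$, which contains at least half of the vertices. Any $u\ge0$ that vanishes on $B$ satisfies

$$\langle u\rangle\le\frac{2|B|}n\langle u\rangle\le\Delta(u)\le\Gamma\|u\|. \tag{8}$$

*The first term of (7).* Taking $u=h^B$ in (8) and using (4) gives $\sqrt{H_B}\le\Gamma$. Along a single walk, either $Z_B=Z$ or $g_{Z_B}=0$. In both cases $g_{Z_B}\le g_Z$. By Lemma 3,

$$\mathbb E(g_X-g_Z)_+\le\mathbb E(g_X-g_{Z_B})_+\le\sqrt2\,\Gamma\|g\|.$$

*The second term of (7).* By Lemma 3 applied to $-g$ and $S$, this term is at most $\Psi(a)$, where $a=\sqrt{2H_S}\,\|g\|$. Let $v=a\,h^S/H_S$. Then $v$ is nonnegative, vanishes on $S$, has mean $a$, and satisfies $\|v\|=\sqrt2\,\|g\|$. Pointwise,

$$\min(g,a)\le\min(g,v)+(a-v)_+.$$

The function $\min(g,v)$ vanishes on $B$. Comparing differences edge by edge shows that its squared norm is at most $\|g\|^2+\|v\|^2=3\|g\|^2$. By (8), its mean is at most $\sqrt3\,\Gamma\|g\|$. Also,

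$$\langle(a-v)_+\rangle\le\mathbb E(v_{X'}-v_X)_+=\tfrac12\Delta(v)\le\Gamma\|g\|/\sqrt2.$$

Combining these estimates,

$$\int_0^\infty e(t)\,dt\le\big(\sqrt2+\sqrt3+1/\sqrt2\big)\,\Gamma\|y_+\|.$$

Replacing $(y,t)$ by $(-y,-t)$ leaves $e(t)$ unchanged for all but finitely many $t$. The integral over $t<0$ therefore obeys the same bound with $(-y)_+$ in place of $y_+$. Since $\|y_+\|^2+\|(-y)_+\|^2\le\|y\|^2$, we obtain

$$\int e(t)\,dt\le(3+\sqrt6)\,\Gamma\|y\|.$$

Substitute this in (6), and note that $2(3+\sqrt6)<11$. □

## B Proof of Theorem 2

**Proof [of the upper bound]** Suppose $\kappa=\kappa(\phi)$ is finite. We compare $\phi(\mathbf L)$ with the Laplacian of another graph, using the classical idea of subordination (see Schilling et al, 2012). The function

$$\psi(x)=\inf_{a>0}\phi(a)(1+x/a)$$

is concave and nondecreasing, and $\phi/\kappa\le\psi\le2\phi$ on $(0,\infty)$. Conversely, every positive concave function on $(0,\infty)$ has $\kappa=1$. This proves that $\kappa(\phi)$ is finite exactly when $\phi$ is within a constant factor of a concave function.

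Let $\lambda_1<\dots<\lambda_K$ be the distinct positive eigenvalues of $\mathbf L$. The polygon through the origin and the points $(\lambda_k,\psi(\lambda_k))$ has nonnegative, nonincreasing slopes. It can therefore be written as $\sum_kc_k\min(x,\lambda_k)$ with $c_k\ge0$. Put

$$\theta(x)=\sum_kc_k\frac{\lambda_kx}{\lambda_k+x}.$$

Each fraction lies between $\frac12\min(x,\lambda_k)$ and $\min(x,\lambda_k)$, so

$$\frac1{2\kappa}\phi(\mathbf L)\preceq\theta(\mathbf L)\preceq2\phi(\mathbf L).$$

Moreover, $\theta(\mathbf L)=\sum_kc_k\lambda_k\big(\mathbf I-\lambda_k(\lambda_k\mathbf I+\mathbf L)^{-1}\big)$, and each inverse here is entrywise nonnegative. Thus $\theta(\mathbf L)$ has nonpositive off-diagonal entries, and its null space consists of the constants. It is the Laplacian of a connected weighted graph. Theorem 1 on that graph, followed by Lemma 1, gives

$$\mathrm{Ord}(\phi(\mathbf L),S)\le11\sqrt2\,\Gamma(\theta(\mathbf L),S)\le22\sqrt\kappa\,\Gamma(\phi(\mathbf L),S)\le44\sqrt\kappa\,\mathrm{Val}(\phi(\mathbf L),S).\qquad\square$$

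**Proof [of the lower bound]** Fix $a,b>0$. We construct a graph whose only nonzero Laplacian eigenvalues are $a$ and $b$.

*The graph.* Let $N=\lceil b/a\rceil$ and $n=3N+1$. Divide $V$ into sets $A_1,A_2,A_3$ of size $N$ and one further vertex $v$. Let $F$ be the span of the three vectors $\mathbf 1_{A_k}+\frac13\mathbf 1_{\{v\}}$. A function in $F$ is constant on each $A_k$, and its value at $v$ is the average of these three constants. In particular, $\mathbf 1\in F$.

The three vectors have Gram matrix $N\mathbf I+\frac19\mathbf 1\mathbf 1^T$. Inverting it, we find that the orthogonal projection $\Pi$ onto $F$ has entries

$$\Pi_{ij}=\frac1N\Big(\mathbf 1\{k=l\}-\frac1{3n}\Big),\qquad\Pi_{iv}=\frac1n\qquad(i\in A_k,\ j\in A_l).$$

Define

$$\mathbf L=a\,(\Pi-\mathbf 1\mathbf 1^T/n)+b\,(\mathbf I-\Pi).$$

Its rows sum to zero, and its off-diagonal entries are $-w_{ij}$, where $w_{ij}=a/n+(b-a)\Pi_{ij}$. If $b>a$, then $w_{ij}\ge\frac1n\big(a-\frac{b-a}{3N}\big)>0$. If $b\le a$, then $n=4$ and $\Pi_{ij}\le\frac14$ for $i\neq j$, so $w_{ij}\ge b/4>0$. Hence $\mathbf L$ is the Laplacian of a connected graph, and

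$$\mathbf Q:=\phi(\mathbf L)=\phi(a)(\Pi-\mathbf 1\mathbf 1^T/n)+\phi(b)(\mathbf I-\Pi).$$

Take $S=V\setminus A_3$.

*Value algorithms.* If $u$ is supported on $A_3$, then

$$u^T\Pi u=\frac1N\Big(1-\frac1{3n}\Big)\Big(\sum_iu_i\Big)^2\le\Big(1-\frac1{3n}\Big)u^Tu.$$

Thus $\|u\|_{\mathbf Q}^2\ge\phi(b)\langle u^2\rangle/(3n)$. Also, $\Delta(u)^2\le2\langle u^2\rangle$ and $n\le8\max\{1,b/a\}$. Lemma 1 gives

$$\mathrm{Val}(\mathbf Q,S)\le\sqrt{48\max\{1,b/a\}/\phi(b)}.$$

*Order algorithms.* Let $y^\pm\in F$ take the values $1,-1,\pm2,\pm\frac23$ on $A_1,A_2,A_3,\{v\}$ respectively. These two labelings induce the same order on $S$, and

$$\|y^\pm\|_{\mathbf Q}^2\le\phi(a)\langle(y^\pm)^2\rangle\le2\phi(a).$$

They disagree on every pair between $A_3$ and $A_1\cup A_2$, with gaps of at least 1. By (2), every $f$ satisfies $R(f;y^+)+R(f;y^-)\ge4N^2/n^2\ge\frac14$. After rescaling,

$$\mathrm{Ord}(\mathbf Q,S)\ge\frac1{8\sqrt{2\phi(a)}}.$$

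Divide the two bounds, use $8\sqrt{96}<80$, and take the supremum over $a$ and $b$. □

## C Proof of Theorem 3

Call $d$ *admissible* if $d(i,j)=|Y_i-Y_j|$ for some points $Y_i$ in a Euclidean space, and $\frac1{2n}\sum_{i,j}w_{ij}d(i,j)^2\le1$. Let $X,X'$ be independent uniform vertices. For $0<\alpha<1$, define the quantile

$$\rho_\alpha(i)=\min\{r:\ \mathbb P(d(i,X')\le r)\ge\alpha\}.$$

Then $\mathbb P(d(i,X')\ge\rho_\alpha(i))\ge1-\alpha$. By the triangle inequality, $|\rho_\alpha(i)-\rho_\alpha(j)|\le d(i,j)$.

The next lemma borrows two devices from metric embeddings. One is the use of tensor products to separate distant points (compare Chlamtac et al, 2006). The other is a local scale set by the measure of balls (Krauthgamer et al, 2005).

**Lemma 4** *There is an absolute constant $C_1$ such that, for all admissible $d$ and all $\alpha\in(0,1)$,*

$$(1-\alpha)^{m+1}\langle\rho_\alpha\rangle\le C_1\sqrt{\log(m+1)}\ \mathrm{Val}_m(\mathbf L).$$

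**Proof** Write $\rho_i=\rho_\alpha(i)$ and $q=\lceil\log_2(2m+2)\rceil$.

*A random labeling.* Fix a smooth function $\zeta\ge0$ supported in $[-\frac1{10},\frac1{10}]$ with $\int\zeta^2=1$. For $r>0$, put $\zeta_{x,r}(t)=r^{-1/2}\zeta((t-x)/r)$. For an absolute constant $C_0$,

$$rr'\,\|\zeta_{x,r}-\zeta_{x',r'}\|_{L^2}^2\le C_0\big((x-x')^2+(r-r')^2\big). \tag{9}$$

Indeed, both partial derivatives of $(x,r)\mapsto\zeta_{x,r}$ have $L^2$ norm $O(1/r)$, which proves (9) when $r\le r'\le2r$. When $r'>2r$, the left side is at most $2rr'\le4(r'-r)^2$.

Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_q$, and set $x_{ik}=\gamma_k\cdot Y_i$. Let

$$\Phi_i=\zeta_{x_{i1},\rho_i}\otimes\dots\otimes\zeta_{x_{iq},\rho_i}\in L^2(\mathbb R^q),$$

with $\Phi_i=0$ if $\rho_i=0$. Given these vectors, let $\xi$ be a standard Gaussian vector in their span, and put $z_i=\rho_i\,(\xi\cdot\Phi_i)$.

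For $c_k\in[0,1]$ we have $1-\prod_kc_k\le\sum_k(1-c_k)$. Apply this to the inner products of the tensor factors, and then use (9). This gives

$$\mathbb E(z_i-z_j)^2=(\rho_i-\rho_j)^2+\rho_i\rho_j\,\mathbb E\|\Phi_i-\Phi_j\|_{L^2}^2\le(1+2C_0q)\,d(i,j)^2.$$

Let $\beta=20\sqrt{1+2C_0q}$. By admissibility and Markov's inequality, $\mathbb P(\|z\|>\beta)\le1/400$.

*Pairs that cannot be ranked.* Call a triple $(i,j,S)$ *good* if $\rho_i>0$, $\ \rho_j\le\rho_i$, and $d(i,s)\ge\rho_i/2$ for all $s\in S\cup\{j\}$. Fix a good triple.

For each such $s$, we have $\rho_i+\rho_s\le2\rho_i+d(i,s)\le5d(i,s)$. So $\Phi_i\perp\Phi_s$ unless $|x_{ik}-x_{sk}|<d(i,s)/2$ for every $k$, an event of probability at most $2^{-q}$. With probability at least $\frac12$, therefore, $\Phi_i$ is orthogonal to all these $\Phi_s$.

Given vectors with this property, $z_i$ and $z_j$ are independent centered Gaussians with standard deviations $\rho_i$ and $\rho_j\le\rho_i$. Thus $|z_i|\ge2\rho_i$ and $|z_j|\le\rho_i$ with conditional probability at least $0.03$.

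Let $z'$ be the labeling obtained by reflecting $\xi$ in the hyperplane orthogonal to $\Phi_i$. It has the same law as $z$. With probability at least $0.015-2/400=0.01$, all the preceding events hold and $\|z\|,\|z'\|\le\beta$. In that case $z'=z$ on $S\cup\{j\}$ and $z'_i=-z_i$. The two labelings then give the same input, but order $i$ and $j$ oppositely, with gaps of at least $\rho_i$.

By (2), the output $f$ of any value algorithm run on $z/\beta$ satisfies

$$\mathbb E\big[\mathbf 1\{\|z\|\le\beta\}\,\ell(f,z/\beta,i,j)\big]\ge\frac{\rho_i}{200\beta}.$$

*Averaging.* For each $i$, the sample $S$ meets the distance condition with probability at least $(1-\alpha)^m$. Since $z$ is independent of $S$,

$$\mathrm{Val}_m(\mathbf L)\ge\frac{(1-\alpha)^m}{200\beta}\ \mathbb E\big[\rho_X\mathbf 1\{\rho_{X'}\le\rho_X\le2d(X,X')\}\big].$$

Put $\rho^*=\max(\rho_X,\rho_{X'})$. By symmetry, the last expectation is at least $\frac12\mathbb E[\rho^*\mathbf 1\{\rho^*\le2d(X,X')\}]$. The event $d(X,X')\ge\rho_X$ implies $\rho^*\le2d(X,X')$, so this is at least $\frac12(1-\alpha)\langle\rho_\alpha\rangle$. Since $\beta=O(\sqrt{\log(m+1)})$, the lemma follows. □

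**Proof [of Theorem 3]** Identify outputs that induce the same ranking. There are then finitely many deterministic order algorithms, and their errors are bounded on $\{\|y\|\le1\}$. By the minimax theorem, it suffices to bound the Bayes error for each finitely supported prior on this set.

Given such a prior, let $d(i,j)=\sqrt{\mathbb E(y_i-y_j)^2}$, which is admissible. Given a sample $S$ of size $2m+1$, let $s(i)$ be a $d$-nearest sample vertex to $i$. Rank the vertices by $y_{s(i)}$, which requires only the observed order.

The loss on $(i,j)$ is at most $|y_i-y_j|$. By (1), it is also at most $|y_i-y_{s(i)}|+|y_j-y_{s(j)}|$. The Bayes error is therefore at most

$$\mathbb E\min\{d(X,X'),\ d(X,S)+d(X',S)\}\le2\,\mathbb E\,d(X,S\cup\{X'\}).$$

Given $X=i$, the last distance is the minimum of $2m+2$ independent variables with quantile function $\alpha\mapsto\rho_\alpha(i)$. By Lemma 4,

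$$\begin{aligned}\mathbb E\,d(X,S\cup\{X'\})&=\int_0^1(2m+2)(1-\alpha)^{2m+1}\langle\rho_\alpha\rangle\,d\alpha\\&\le C_1\sqrt{\log(m+1)}\ \mathrm{Val}_m(\mathbf L)\int_0^1(2m+2)(1-\alpha)^m\,d\alpha.\end{aligned}$$

The last integral equals 2, so the theorem holds with $C=4C_1$. □
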